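# A Short Proof of a Corrected Convergence Bound for Federated Sharpness-Aware Minimization With Server Momentum

Claude

*Autonomous unpublished manuscript*

***Abstract*—FedASAM combines sharpness-aware local steps with server momentum. Its published convergence theorem is false as stated: a two-client example violates it whenever the perturbation is active, and also without perturbation when there are six or more local steps. This paper gives a short proof of a corrected theorem. We assume full participation, smooth client losses, and independent unbiased gradient samples with bounded second moments. When the perturbation is active we also assume smooth sample losses, and we show that this assumption cannot simply be dropped. The proof applies the descent inequality from the current iterate to its two neighbors, and needs no auxiliary sequence or expansion of the momentum buffer. Under the published learning-rate condition, with its unspecified constant at least one, only the drift term of the published bound changes. With at least two clients, no perturbation, and at most five local steps, the published bound follows verbatim.**

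***Index Terms*—Federated learning, server momentum, sharpness-aware minimization, convergence analysis.**

## I. Introduction

Federated learning lets several data owners train one model without pooling their data [2]. For fault detection across factories, Li et al. [1] proposed FedASAM, in which clients run a weighted form of sharpness-aware minimization (SAM) [3] and the server applies momentum [4]. Their Theorem 1 bounds the expected squared gradient norm of the global objective.

Momentum complicates such a bound because each server step mixes updates computed at all earlier iterates. The usual remedy, adopted in [1], is an auxiliary sequence that moves without momentum. One proves descent along that sequence, bounds its distance from the true iterates, and transfers the estimate back.

This paper works at the true iterates. The current aggregated update is a linear combination of the next server step and the previous one. Two uses of the descent inequality therefore bound its inner product with the current gradient, and the function values telescope.

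The statement in [1] also needs repair, so no proof of it in its published generality is possible. Our contributions are the following.

1) We give a short, self-contained proof of a corrected bound (Theorem 1). It assumes full participation and the smoothness and moment conditions of Section III-D, including smooth sample losses when the perturbation is active.
2) We recover the published bound with only its drift term changed, under the published learning-rate condition with constant $C\ge1$ (Corollary 1). No change is needed with at least two clients, no perturbation, and at most five local steps.
3) We show that the published bound fails for two clients if the perturbation is active or there are at least six local steps (Proposition 1).

## II. Related Works

### A. Analysis of Momentum

The closest earlier theorem is that of Sun et al. [5] for server momentum without SAM. Its learning-rate condition and noise terms have the same form as those in [1]. The auxiliary sequence appears in Ghadimi et al. [6] and underlies the nonconvex analyses in [7], [8], [9].

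Défossez et al. [10] and Zhang et al. [11] avoid that sequence by expanding the buffer into past gradients and estimating the resulting weighted sums. Cheng et al. [12] treat a related federated method through a separate recursion for the gradient estimation error. Kondo and Iiduka [13] give a simple Lyapunov argument, but its noise term does not shrink with the learning rate, so it does not yield the bound sought here.

Our proof needs no auxiliary iterates, sums over pairs of rounds, or error-tracking recursion. It borrows the telescoping of consecutive function values from the convex analysis in [6]; see also [14] for weakly convex losses. The second-moment estimate for the buffer is standard; compare [9, Lemma 3]. We have not seen elsewhere the combination of the two descent inequalities with continuation by zero updates used in Lemma 2. The supplement of [1] was not available to us, so our comparison with its proof rests on the outline in that paper's main text.

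### B. Sharpness-Aware Minimization

Weighting the sharpness term by $\beta/(1-\beta)$ was proposed by Yue et al. [15]. Si and Yun [16] showed that SAM with a fixed radius can leave a nonvanishing error. Yuan et al. [17] obtain such a term for a federated method by using only the norm of the perturbation. We treat the perturbation in the same way.

### C. Client Drift

Huo et al. [18] view the aggregated update as a biased gradient, as we do. Bounding drift through second moments is standard [19]. Heterogeneous clients are known to displace the limit of federated averaging [20], [21]. Our counterexample is an explicit instance of this effect and of the SAM bias.

## III. Proposed Method

### A. Preliminaries

*Definition 1:* Each of $K$ clients has a loss $f_i(\theta)=\mathbb E_\xi\,\ell_i(\theta;\xi)$ on $\mathbb R^d$. The global objective is $F=\frac1K\sum_{i=1}^K f_i$, and $F_*=\inf F$ is finite.

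Apart from elementary facts about norms and expectations, we use only the descent inequality. If $\nabla F$ is $L$-Lipschitz, integration along a segment gives

$$F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\tfrac L2\|y-x\|^2. \tag{1}$$

### B. FedASAM Algorithm

Fix a starting point $\theta^0$, learning rates $\eta_l,\eta_g>0$, a radius $\phi\ge0$, and parameters $\beta,\gamma\in[0,1)$. Put $\lambda=\beta/(1-\beta)$. The perturbation is *active* if $\beta\phi>0$.

*1) Client Side:* In round $t$, every client starts at $\theta^t_{i,0}=\theta^t$ and takes $E\ge1$ steps

$$\begin{aligned}
g^t_{i,e}&=\nabla\ell_i(\theta^t_{i,e};\xi^t_{i,e}),\\
\tilde g^t_{i,e}&=\nabla\ell_i\big(\theta^t_{i,e}+\phi\, g^t_{i,e}/\|g^t_{i,e}\|;\ \xi^t_{i,e}\big),\\
\theta^t_{i,e+1}&=\theta^t_{i,e}-\eta_l\big(g^t_{i,e}+\lambda(\tilde g^t_{i,e}-g^t_{i,e})\big).
\end{aligned}\tag{2}$$

The perturbation is zero if $g^t_{i,e}=0$. This is [1, Eq. (7)], with $E$ counting steps as in the analysis there.

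*2) Server Side:* With $m^0=0$ and $\Delta^t=\frac1K\sum_i(\theta^t-\theta^t_{i,E})$, the server sets

$$m^{t+1}=\gamma m^t+(1-\gamma)\Delta^t,\qquad \theta^{t+1}=\theta^t-\eta_g m^{t+1}. \tag{3}$$

### C. Problem Formulation

Theorem 1 of [1] imposes the condition

$$\eta_l\le\frac{(1-\gamma)^2}{2E\big(C\eta_g^2L^2\gamma^2+(1-\gamma)^2+\eta_gL(1-\gamma)^2\big)}, \tag{4}$$

where $C$ is not specified in the statement. With rounds numbered $0,\dots,T-1$, it asserts that

$$\min_{0\le t<T}\mathbb E\|\nabla F(\theta^t)\|^2\le\frac{2(F(\theta^0)-F_*)}{\eta_g\eta_lET}+\frac{\eta_l\Gamma}{K}\left(1+L\eta_g+\frac{\eta_g^2L^2\gamma^2}{(1-\gamma^2)^2}\right)+\eta_l^2L^2E\Omega. \tag{5}$$

The constants $L,\Gamma,\Omega$ are defined below. We call the last term of (5) the *drift term*.

### D. Theoretical Analysis

*Assumption 1 (Smoothness):* Each $\nabla f_i$ is $L$-Lipschitz, with $L>0$. If $\beta\phi>0$, each sample gradient $\nabla\ell_i(\cdot;\xi)$ is also $L$-Lipschitz.

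*Assumption 2 (Unbiasedness):* The samples $\xi^t_{i,e}$ are independent, and $\mathbb E_\xi\nabla\ell_i(\theta;\xi)=\nabla f_i(\theta)$ for all $i,\theta$.

*Assumption 3 (Bounded Moments):* For all $i,\theta$,

$$\mathbb E_\xi\|\nabla\ell_i(\theta;\xi)-\nabla f_i(\theta)\|^2\le\Gamma,\qquad \mathbb E_\xi\|\nabla\ell_i(\theta;\xi)\|^2\le\Omega.$$

The smoothness assumption in [1] is written for $F$ but quantified over the clients, and we read it as applying to each $f_i$. The condition on sample gradients is our addition. Section IV-C shows that Theorem 1 fails without it.

Define

$$\rho=\lambda L\phi,\qquad B=\rho+\frac{\eta_lL(E-1)}2\big(\sqrt\Omega+\rho\big),\qquad c_K=\max\Big\{\frac65,\frac2K\Big\}.$$

***Theorem 1:*** Suppose that Assumptions 1–3 hold and

$$q:=\frac{1+\gamma}{1-\gamma}\,L\eta_g\eta_lE\le\frac12. \tag{6}$$

Then, for every $T\ge1$, the iterates of (2)–(3) satisfy

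$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\theta^t)\|^2\le\frac{8(F(\theta^0)-F_*)}{5\eta_g\eta_lET}+\frac{(1+\gamma)L\eta_g\eta_l\Gamma}{K}+c_KB^2. \tag{7}$$

The three terms account for the initial gap, the sampling noise, and the bias of the local updates. Momentum enters the right side only through the factor $1+\gamma<2$. Appendix A contains the whole proof.

***Corollary 1:*** Suppose that Assumptions 1–3 hold and that (4) holds with some $C\ge1$.

1) Inequality (5) holds with its drift term replaced by $c_KB^2$.
2) If $\beta\phi=0$ and $K\ge2$, this replacement equals $\frac3{10}\eta_l^2L^2(E-1)^2\Omega$. If also $E\le5$, then (5) holds as published.

The derivation is in Appendix B. We make no claim that (4) suffices when $C<1$.

## IV. Counterexample Study

***Proposition 1:*** Fix $L,E,\beta,\phi,\gamma,\eta_g$ and any $C\ge0$. Suppose that $\beta\phi>0$ or $E\ge6$. For every sufficiently small $\eta_l$, there is a problem with $K=2$, $d=1$ and $\Gamma=0$ that satisfies Assumptions 1–3 and (4), but violates (5) for all large $T$.

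The next two subsections prove this.

### A. Scenario Setup

If $\beta=0$, the radius has no effect and we take $\phi=0$. Put $A=1+\rho$ and $\varepsilon=\eta_lL$. Let $\eta_l$ be small enough that (4) holds, $\varepsilon<1$, and $A(1-\varepsilon)^E>\rho$. Set

$$s_\pm=\frac1E\sum_{e=0}^{E-1}(1\pm\varepsilon)^e,\qquad M=A(1+\varepsilon)^E+\rho+L\phi,$$

and let $\chi$ be the projection of $\mathbb R$ onto $[-M,M]$. The clients use the exact gradients

$$f_1'(x)=\chi(As_+-\rho+Lx),\qquad f_2'(x)=-\chi(As_-+\rho+Lx).$$

Assumptions 1–3 hold with $\Gamma=0$ and $\Omega=M^2$. Since $F'$ has compact support, $F$ attains its minimum. We start at $\theta^0=0$.

### B. Result Analysis

We follow each client's local iterates $x_e$ by induction on $e$. The choice of $M$ keeps every argument of $\chi$ below within $[-M,M]$.

- For client 1, put $y_e=As_++Lx_e$. Then $g=y_e-\rho>0$ and $\tilde g=g+L\phi$, so $g+\lambda(\tilde g-g)=y_e$. Hence $y_e=As_+(1-\varepsilon)^e$, which stays above $\rho$.
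- For client 2, put $y_e=As_-+Lx_e$. Then $g=-y_e-\rho<0$ and $\tilde g=g+L\phi$, so $g+\lambda(\tilde g-g)=-y_e$. Hence $y_e=As_-(1+\varepsilon)^e$.

The two clients return the updates $\eta_lEAs_+s_-$ and $-\eta_lEAs_+s_-$, which cancel. Thus $\theta^t=0$ for all $t$, while

$$F'(0)=\tfrac A2(s_+-s_-)-\rho.$$

As $T\to\infty$, the right side of (5) tends to $\varepsilon^2EM^2$. It remains to show that $F'(0)^2$ exceeds this value for small $\eta_l$.

*1) Active Perturbation:* If $\rho>0$, then $F'(0)^2\to\rho^2$ and $\varepsilon^2EM^2\to0$ as $\eta_l\to0$.

*2) No Perturbation:* If $\rho=0$, then $A=1$ and $M\to1$. The binomial theorem gives $(1+\varepsilon)^e-(1-\varepsilon)^e\ge2e\varepsilon$, so $F'(0)^2\ge\varepsilon^2(E-1)^2/4$. Finally, $(E-1)^2/4>E$ for $E\ge6$. ∎

In both cases $\liminf_{\eta_l\to0}F'(0)^2/B^2\ge1$. The coefficient $c_2=6/5$ in (7) therefore cannot be replaced by a constant below $1$.

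### C. Role of Sample Smoothness

Fix $\beta>0$ and let $\phi>0$. Give every client the loss $\ell(x;\xi)=\sin x+\xi h(x)$, where $\xi$ is a uniform sign and $h'(0)=2$. At $x=0$, the gradient $g=1+2\xi$ has sign $\xi$, so $\tilde g=\cos\phi+\xi h'(\xi\phi)$.

Choose the two values $h'(\pm\phi)$ so that $\tilde g=(1-1/\lambda)g$ for both signs. Interpolate $h'$ linearly between $-\phi$, $0$ and $\phi$, and keep it constant on either side. Each $f_i=\sin$ is then $1$-smooth, and Assumptions 2–3 hold with $\Gamma,\Omega$ independent of $\phi$.

Every local step from $0$ vanishes, although $F'(0)=1$. This contradicts (7) once $\phi$ and $\eta_l$ are small and $T$ is large. Smoothness of the $f_i$ alone is therefore insufficient.

## V. Conclusion

Two descent inequalities at the current iterate, together with one second-moment estimate, suffice to analyze the server momentum in FedASAM. Under full participation, Assumptions 1–3, and (4) with $C\ge1$, they give the bound of [1] with a corrected drift term. As a claim about all such problems with at least two clients, the uncorrected bound holds exactly when the perturbation is inactive and $E\le5$.

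## Appendix A: Proof of Theorem 1

Let $\mathbb E_t$ denote expectation given the samples drawn before round $t$. Write

$$\eta=\eta_g\eta_lE,\qquad G_t=\nabla F(\theta^t),\qquad u_t=\frac{\Delta^t}{\eta_lE}.$$

The update $u_t$ has conditional mean $\bar u_t=\mathbb E_tu_t$, bias $b_t=\bar u_t-G_t$, and variance $V_t=\mathbb E_t\|u_t-\bar u_t\|^2$.

***Lemma 1 (Client Side):*** Under Assumptions 1–3,

$$\|b_t\|\le B,\qquad V_t\le\frac5K\Big(\frac{\Gamma}{4E}+B^2-\|b_t\|^2\Big).$$

*Proof:* We omit $t$ from local variables. By (2), $u_t=G_t+\frac1K\sum_i(n_i+r_i)$, where

$$n_i=\frac1E\sum_{e=0}^{E-1}\big(g_{i,e}-\nabla f_i(\theta_{i,e})\big),\qquad r_i=\frac1E\sum_{e=0}^{E-1}\big(\nabla f_i(\theta_{i,e})-\nabla f_i(\theta^t)+\lambda(\tilde g_{i,e}-g_{i,e})\big).$$

The terms of $n_i$ are martingale differences, so $\mathbb E_tn_i=0$ and $\mathbb E_t\|n_i\|^2\le\Gamma/E$.

Assumption 1 gives $\lambda\|\tilde g_{i,e}-g_{i,e}\|\le\rho$. By the triangle inequality in $L^2$,

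$$\big(\mathbb E_t\|\theta_{i,e}-\theta^t\|^2\big)^{1/2}\le e\,\eta_l(\sqrt\Omega+\rho).$$

Since $\nabla f_i$ is $L$-Lipschitz and $e$ averages to $(E-1)/2$, it follows that $\mathbb E_t\|r_i\|^2\le B^2$. As $b_t=\frac1K\sum_i\mathbb E_tr_i$, Jensen's inequality gives

$$\|b_t\|^2\le\frac1K\sum_i\|\mathbb E_tr_i\|^2\le B^2.$$

The clients are conditionally independent, and $\|x+y\|^2\le\frac54\|x\|^2+5\|y\|^2$. Hence

$$V_t=\frac1{K^2}\sum_i\mathbb E_t\|n_i+r_i-\mathbb E_tr_i\|^2\le\frac5{K^2}\sum_i\Big(\frac\Gamma{4E}+B^2-\|\mathbb E_tr_i\|^2\Big).$$

The last two displays prove the lemma. ∎

***Lemma 2 (Server Side):*** If $\nabla F$ is $L$-Lipschitz and the $u_t$ are square integrable, then

$$\sum_{t<T}\mathbb E\Big[2\langle G_t,\bar u_t\rangle-q\|\bar u_t\|^2-(1-\gamma)qV_t\Big]\le\frac{2(F(\theta^0)-F_*)}\eta. \tag{8}$$

*Proof:* With $v_t=m^t/(\eta_lE)$, the recursion (3) becomes

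$$v_0=0,\qquad v_{t+1}-\gamma v_t=(1-\gamma)u_t,\qquad \theta^{t+1}=\theta^t-\eta v_{t+1}.$$

Put $\theta^{-1}=\theta^0$, and continue the recursion with $u_t=0$ for $t\ge T$. Then $v_t=\gamma^{t-T}v_T$ for $t\ge T$. So $\theta^t$ has a limit $\theta^\infty$, and $S=\sum_{t\ge0}\mathbb E\|v_t\|^2$ is finite.

Apply (1) at $x=\theta^t$, once with $y=\theta^{t+1}$ and once with $y=\theta^{t-1}$:

$$\begin{aligned}
\eta\langle G_t,v_{t+1}\rangle&\le F(\theta^t)-F(\theta^{t+1})+\tfrac{L\eta^2}2\|v_{t+1}\|^2,\\
-\eta\langle G_t,v_t\rangle&\le F(\theta^t)-F(\theta^{t-1})+\tfrac{L\eta^2}2\|v_t\|^2.
\end{aligned}$$

Add $\gamma$ times the second line to the first. The left side becomes $(1-\gamma)\eta\langle G_t,u_t\rangle$. On summing over $t\ge0$, the function values telescope to $(1-\gamma)(F(\theta^0)-F(\theta^\infty))$. Use $F(\theta^\infty)\ge F_*$, divide by $(1-\gamma)\eta/2$, and take expectations:

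$$2\sum_{t<T}\mathbb E\langle G_t,\bar u_t\rangle\le\frac{2(F(\theta^0)-F_*)}\eta+qS. \tag{9}$$

By convexity of the squared norm,

$$\begin{aligned}
\mathbb E_t\|v_{t+1}\|^2&=\|\gamma v_t+(1-\gamma)\bar u_t\|^2+(1-\gamma)^2V_t\\
&\le\gamma\|v_t\|^2+(1-\gamma)\|\bar u_t\|^2+(1-\gamma)^2V_t.
\end{aligned}$$

Taking expectations and summing over $t\ge0$ gives $S\le\sum_{t<T}\mathbb E\big[\|\bar u_t\|^2+(1-\gamma)V_t\big]$. Substituting this into (9) proves (8). ∎

*Proof of Theorem 1:* Since $q\le\frac12$ and $\bar u_t=G_t+b_t$,

$$2\langle G_t,\bar u_t\rangle-q\|\bar u_t\|^2\ge2\langle G_t,\bar u_t\rangle-\tfrac12\|\bar u_t\|^2=\tfrac54\|G_t\|^2-\tfrac32\|b_t\|^2+\big\|\tfrac12G_t+b_t\big\|^2.$$

Discard the last square. By Lemma 1 and $(1-\gamma)q\le\frac12$, the bracket in (8) is at least

$$\frac54\left(\|G_t\|^2-\frac{(1-\gamma)q\Gamma}{KE}-\frac65\|b_t\|^2-\frac2K\big(B^2-\|b_t\|^2\big)\right)\ge\frac54\left(\|G_t\|^2-\frac{(1+\gamma)L\eta_g\eta_l\Gamma}{K}-c_KB^2\right).$$

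Inserting this into (8) and dividing by $5T/4$ gives (7). ∎

## Appendix B: Proof of Corollary 1

Put $a=L\eta_g\gamma/(1-\gamma)$. Condition (4) reads $\eta_lE(Ca^2+1+L\eta_g)\le\frac12$. Since $q=\eta_lE(L\eta_g+2a)$ and $2a\le1+Ca^2$, condition (6) holds.

The minimum in (5) is at most the average in (7), and $\frac85\le2$. The noise term of (7) is at most that of (5), because

$$\gamma L\eta_g\le1+(\gamma L\eta_g)^2\le1+\frac{\eta_g^2L^2\gamma^2}{(1-\gamma^2)^2}.$$

This proves part 1. For part 2, substitute $\rho=0$ and $c_K=\frac65$, and note that $\frac3{10}(E-1)^2\le E$ for $1\le E\le5$. ∎
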